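\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}
\newtheorem{teo}{Theorem}
\newtheorem{prop}[teo]{Proposition}
\newtheorem{lem}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[teo]{Definition}
\newtheorem{ejem}[teo]{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EV}{\operatorname{EV}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Newt}{\operatorname{Newt}}
\newcommand{\rk}{\operatorname{rk}}

\begin{document}

\title{Newton polytopes and the small eigenvalues of polynomials in random matrices with discrete spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach a rational polytope to every non-zero non-commutative polynomial. For independent Haar-rotated normal matrices with non-zero, polynomially separated eigenvalues, it determines with high probability the singular values of the polynomial, up to a bounded shift of the index and a power of the dimension. In particular, the $l$-th singular value of a non-zero polynomial in $\diag(r,\dots,r^n)$, $0<r<1$, and independent GUE matrices is $r^{\vartheta l}n^{O(1)}$ for all but boundedly many $l$. The exponent $\vartheta$ is rational and depends only on the polynomial.
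\end{abstract}

\section{Introduction}

Cyclic monotone independence, due to Collins, Hasebe and Sakuma \cite{CHS}, describes polynomials in two families of large matrices, one converging to trace class operators and the other randomly rotated. A typical formula of the theory is
\begin{equation}\label{anti}
\EV(ab+ba)=\big(\tau(b)+\sqrt{\tau(b^2)}\big)\EV(a)\ \sqcup\ \big(\tau(b)-\sqrt{\tau(b^2)}\big)\EV(a),
\end{equation}
where $\EV$ denotes the multiset of eigenvalues. Arizmendi and Celestino \cite{AC} explained and extended such formulas by writing polynomials as products of matrices. They tested them on $300\times300$ matrices built from $\diag(2^{-j})$ and GUE matrices. A matrix model for general polynomials appears in \cite{CLS}, and fluctuations in finite rank models are computed in \cite{CFHLS,SV}.

These results concern eigenvalues whose index stays fixed as the size $n$ grows. In the examples of \cite{AC} most eigenvalues are exponentially small in $n$, and moments do not see them. Nor can the limit formulas be extrapolated to them, because the terms which cyclic monotone independence discards are of order $n^{-1/2}$.

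Here we find the size of these eigenvalues for every polynomial. Write $\sigma_1\geq\dots\geq\sigma_n$ for singular values. For a selfadjoint polynomial they are the moduli of the eigenvalues.

\begin{teo}\label{geom}
Let $P(x,y_1,\dots,y_k)$ be a non-zero non-commutative polynomial with complex coefficients. There are a rational number $\vartheta(P)\geq0$ and an integer $K$, depending only on $P$, with the following property. Let $0<r<1$, $A=\diag(r,r^2,\dots,r^n)$, and let $B_1,\dots,B_k$ be independent GUE matrices. For every $D>0$ there is $C=C(P,r,D)$ such that, for $n\geq2$, with probability at least $1-n^{-D}$,
$$n^{-C}r^{\vartheta(P)l}\leq\sigma_l\big(P(A,B_1,\dots,B_k)\big)\leq n^{C}r^{\vartheta(P)l}\qquad\text{for all }1\leq l<n-K.$$
\end{teo}

Thus one geometric rate governs the spectrum from the top to within a bounded distance of the bottom. For instance,
$$\vartheta(xy+yx)=\tfrac12,\qquad\vartheta(x+yxyxy)=\tfrac23,\qquad\vartheta(x^2yx+xyx^2)=\tfrac52.$$
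The last value is unchanged if $y$ is replaced by $1+y$. The cyclic monotone limit of the $l$-th eigenvalue is then $2r^{3l}$, so that limit gives the wrong rate once $l$ is much larger than $\log n$.

Theorem \ref{geom} is a case of our main result, Theorem \ref{main}, which allows any decay or growth of the spectra. We attach to $P$ a rational polytope $\Newt(P)$, which records the monomials of $\det P$ as a polynomial in the eigenvalues of the variables. Suppose that the variables are normal, are rotated independently, and have non-zero eigenvalues that do not cluster. Then the singular values of $P$ are obtained by maximizing an explicit concave function over $\Newt(P)$. The number $\vartheta(P)$ is a squared distance from the origin to a projection of this polytope. Both errors, a power of $n$ and a shift of the index, are unavoidable (Example \ref{sharp}). We do not determine the signs of the eigenvalues, or constants like those in \eqref{anti}.

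The proof has three parts. Invariant theory produces the polytope, together with a change of basis that removes the exponential scales from a linearization of $P$. An argument with cuts shows that the determinant alone controls every portion of the spectrum. Finally, we prove that randomly rotated subspaces which satisfy the natural dimension inequalities, in a quantitative form, span the whole space up to bounded codimension, with polynomial bounds.

Several ideas come from earlier work. Tropical estimates for eigenvalues in fixed dimension are developed in \cite{ABG}. Hirai \cite{Hi} computes degrees of non-commutative determinants by duality, and Hirai and Ikeda \cite{HI} define a Newton polytope for linear pencils. Their polytope records one total degree for each variable, whereas ours records how that degree is shared among the eigenvalues. Determinantal descriptions of invariants go back to \cite{DW,SVdB}, and obtaining a polytope from finite generation is a standard argument for moment polytopes. Our dimension inequalities are those of Brascamp--Lieb theory and operator scaling \cite{BCCT,GGOW}. Generic ranks determine the atoms of polynomials in free variables \cite{ACSY}. Small singular values of polynomials in Gaussian matrices are estimated in \cite{CKMYZ,Han}, in connection with Brown measures. Our estimate uses a planted model, an idea borrowed from random constraint satisfaction \cite{ACO}.

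Section 2 collects classical tools and sets up the linearization. Section 3 states and proves the main theorem. Section 4 deduces Theorem \ref{geom} and works out examples.

\section{Preliminaries}

We write $P_V$ for the orthogonal projection onto a subspace $V$, and $\e_1,\dots,\e_m$ for the standard basis of $\C^m$. The coordinates of $\omega\in\bigwedge^d\C^m$ are denoted by $\omega_S$, where $S\subset\{1,\dots,m\}$ and $|S|=d$. GUE matrices have entries of variance $1/n$.

\subsection{Invariants}

Let $\mathcal E=\bigoplus_{\beta\in\I}\bigwedge^{d_\beta}\C^m$, with $\I$ finite and $d_\beta\geq1$. An \emph{invariant of degree} $N=(N_\beta)$ is a non-constant $SL_m(\C)$-invariant polynomial $F$ on $\mathcal E$ which is homogeneous of degree $N_\beta$ in each summand $\beta$. It satisfies $F(gy)=\det(g)^{n_F}F(y)$ for $g\in GL_m(\C)$, where $n_F=\frac1m\sum_\beta d_\beta N_\beta$ is a positive integer, called its \emph{weight}. The following facts are classical.

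\begin{teo}[Hilbert, Weyl; see \cite{PV}]\label{classical}
\leavevmode
\begin{enumerate}
\item Finitely many invariants, which we call the generators, generate the algebra of $SL_m$-invariant polynomials on $\mathcal E$.
\item If all generators vanish at $y$, then $0$ lies in the closure of $SL_m\cdot y$.
\item A multilinear $SL_m$-invariant function of $mn$ vectors in $\C^m$ is a linear combination of products of $n$ determinants.
\end{enumerate}
\end{teo}

We need two standard consequences.

\begin{lem}\label{bounded}
For every $M$ there is $C$ such that, if all generators are bounded by $M$ at $y\in\mathcal E$, then $\|gy\|\leq C$ for some $g\in SL_m$.
\end{lem}
\begin{proof}
Otherwise there are such vectors $y_j$ with $\mu_j=\inf_g\|gy_j\|\to\infty$. We may assume that $\|y_j\|\leq2\mu_j$ and that $y_j/\mu_j$ converges to some $y$. All generators vanish at $y$, so $\|gy\|<1$ for some $g$. Then $\|gy_j\|<\mu_j$ for large $j$, a contradiction.
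\end{proof}

For $\omega\in\bigwedge^d\C^m$ and $u\in\C^n$, let $\omega\otimes u\in\bigwedge^d(\C^m\otimes\C^n)$ be the image of $\omega$ under the map induced by $y\mapsto y\otimes u$.

\begin{lem}\label{fft}
Let $d_1+\dots+d_J=mn$. The multilinear invariants of $\omega_j\in\bigwedge^{d_j}\C^m$, $j\leq J$, are spanned by the functions $\bigwedge_j(\omega_j\otimes u_j)\in\bigwedge^{mn}(\C^m\otimes\C^n)=\C$, where $u_j\in\C^n$.
\end{lem}
\begin{proof}
These functions are invariant. Conversely, a multilinear invariant is an invariant of $mn$ vectors $y_s$ which is alternating in each of $J$ groups. It is therefore a combination of alternations of products of determinants. Such a product equals $\pm\bigwedge_s(y_s\otimes f_s)$ for suitable standard basis vectors $f_s\in\C^n$. Alternating the $y_s$ of a group is the same as symmetrizing its $f_s$, and symmetric tensors are spanned by tensor powers.
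\end{proof}

\subsection{Linearization}

Fix a non-zero $P\in\C\langle x_1,\dots,x_k\rangle$, and discard the variables that do not occur in it. List its non-constant monomials and number all their letters, from left to right, by $2,\dots,m$. Let $S_i$ be the set of positions occupied by $x_i$, and put $d_i=|S_i|$. Then $m=1+\sum_id_i$.

If $b$ is the first position of a monomial, let $f_b$ be $\e_1$ times the coefficient of that monomial. Otherwise let $f_b=\e_{b-1}$. Let $L_i(x)$ be the $m\times d_i$ matrix with columns $\e_b-xf_b$, $b\in S_i$, and put
$$w=\e_1,\qquad v=-P(0)\e_1-\sum_{b\text{ last in its monomial}}\e_b.$$
For matrices $X_i\in M_n(\C)$ and $\xi\in\C^n$, consider the equation
\begin{equation}\label{lin}
w\otimes\eta+\sum_{i=1}^kL_i(X_i)\zeta_i+v\otimes\xi=0\qquad\text{in }\C^m\otimes\C^n.
\end{equation}
In the unknowns $\eta\in\C^n$ and $\zeta_i\in\C^{d_i}\otimes\C^n$, ordered by position, this system is upper unitriangular. Solving from the bottom gives $\eta=P(X)\xi$.

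Expand the exterior product of the columns of $L_i(x)$ as
$$\omega_i(x)=\sum_{\nu=0}^{d_i}\omega_{i\nu}x^\nu,\qquad\omega_{i\nu}\in\textstyle\bigwedge^{d_i}\C^m.$$
Let $\I$ consist of the pairs $(i,\nu)$ and the two symbols $v,w$, and put $\omega_v=v$, $\omega_w=w$. This defines a point $\omega=(\omega_\beta)\in\mathcal E$ which depends only on $P$.

\section{Main Results}

\subsection{The Newton Polytope}

\begin{defi}
Let $x_{ij}$, $i\leq k$, $j\leq n$, be commuting indeterminates. A monomial $\prod x_{ij}^{\nu_{ij}}$ \emph{occurs} in $\det P$ if, for some $G_1,\dots,G_k\in GL_n(\C)$, it has a non-zero coefficient in
$$\det P(X_1,\dots,X_k),\qquad X_i=G_i\diag(x_{i1},\dots,x_{in})G_i^{-1}.$$
Its \emph{shape} is the array $p_{i\nu}=\frac1n\#\{j:\nu_{ij}\geq\nu\}$, $\nu\geq1$. The \emph{Newton polytope} $\Newt(P)$ is the closure of the set of shapes of all monomials that occur, for all $n\geq1$.
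\end{defi}

Given non-increasing functions $h_i:[0,1]\to\R$, put $H_i(p)=\int_0^ph_i(s)\,ds$ and
\begin{equation}\label{Lambda}
\Lambda(t)=\max_{p\in\Newt(P)}\ \sum_{i=1}^k\sum_{\nu\geq1}H_i(tp_{i\nu}),\qquad0<t<1.
\end{equation}
We will see that $\Newt(P)$ is a rational convex polytope and that $\Lambda$ is concave. We write $\Lambda'$ for its right derivative.

\begin{teo}\label{main}
Let $P\in\C\langle x_1,\dots,x_k\rangle$ be non-zero and let $D>0$. There are an integer $K_0=K_0(P)$ and a constant $C=C(P,D)$ with the following property. Let $n\geq2$ and $\kappa\geq1$ be integers and let $0<\delta\leq1/n$. Let $X_i=U_i\diag(x_{i1},\dots,x_{in})U_i^*$, where the $U_i$ are independent Haar unitaries and the $x_{ij}$ are non-zero complex numbers. Let $h_i:[0,1]\to\R$ be non-increasing, and assume for each $i$ that
\begin{enumerate}
\item $\big|\log|x_{ij}|-h_i(s)\big|\leq\log(1/\delta)$ whenever $\frac{j-1}n<s<\frac jn$;
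\item for every $z\neq0$, at most $\kappa$ indices $j$ satisfy $|x_{ij}-z|\leq\delta|z|$.
\end{enumerate}
Put $K=K_0\kappa$. Then, with probability at least $1-n^{-D}$,
\begin{align*}
\sigma_l(P(X))&\geq\delta^{C}\exp\Lambda'\Big(\frac{l+K}n\Big)&&\text{for all }1\leq l<n-K,\\
\sigma_l(P(X))&\leq\delta^{-C}\exp\Lambda'\Big(\frac{l-K}n\Big)&&\text{for all }K<l\leq n.
\end{align*}
\end{teo}

The first assumption is no restriction, since one can order the eigenvalues by decreasing modulus and take $h_i(s)=\log|x_{i,\lceil ns\rceil}|$. The constants do not depend on the spectra. Until the end of this section, except in Subsection \ref{subspaces}, positive constants $c,C$ depend only on $P$ unless we say otherwise.

We start by identifying the polytope. Let $\Delta\subset\R^\I$ be the convex hull of the points $N/n_F$, where $F$ runs over the generators with $F(\omega)\neq0$ and $N$ is the degree of $F$. The rational points of $\Delta$ are exactly the ratios of degree to weight of the invariants that do not vanish at $\omega$. Indeed, in one direction we multiply generators, and in the other we expand an invariant into products of generators. Put
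$$\Pi=\Big\{q\in\Delta:\sum_\nu q_{i\nu}=1\text{ for all }i\Big\},\qquad\Pi_t=\{q\in\Pi:q_v=t\},\qquad p_{i\nu}(q)=\sum_{\nu'\geq\nu}q_{i\nu'}.$$
Since $\sum_\beta d_\beta q_\beta=m$ on $\Delta$, we have $q_w=1-t$ on $\Pi_t$. Unitriangularity gives $w\wedge\bigwedge_i\omega_{i0}=\pm1$. Hence $\Pi_0$ contains the point $q^0$ with $q^0_w=q^0_{i0}=1$, for which $p_{i\nu}(q^0)=0$ when $\nu\geq1$.

\begin{prop}\label{polytope}
The shapes of the monomials occurring in $\det P$ are the points $p(q)$ with $q\in\Pi_1$ rational. Hence $\Newt(P)=p(\Pi_1)$ is a rational convex polytope, and it is not empty.
\end{prop}
\begin{proof}
Let $G_0,\dots,G_k\in GL_n(\C)$ have columns $u_{ij}$, and let $X_i$ be as in the definition. The columns of \eqref{lin} which belong to $\zeta_1,\dots,\zeta_k,\xi$ have determinant $\pm\det P(X)$. Changing bases in these unknowns, we get
$$\bigwedge_j(v\otimes u_{0j})\wedge\bigwedge_{i\geq1,\,j}\big(\omega_i(x_{ij})\otimes u_{ij}\big)=\pm\det G_0\prod_{i\geq1}(\det G_i)^{d_i}\,\det P(X).$$
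The coefficient of $\prod x_{ij}^{\nu_{ij}}$ on the left is obtained by replacing $\omega_i(x_{ij})$ by $\omega_{i\nu_{ij}}$. Invertible matrices are dense, so Lemma \ref{fft} and polarization apply. They show that this coefficient is non-zero for some $G_0,\dots,G_k$ if and only if some invariant of degree
$$N_{i\nu}=\#\{j:\nu_{ij}=\nu\},\qquad N_v=n,\qquad N_w=0$$
does not vanish at $\omega$. Such an invariant has weight $n$, and the first assertion follows. Finally, by Amitsur's theorem on generic matrices (see \cite{Ro}), a non-zero polynomial takes an invertible value on matrices of some size. So some monomial occurs.
\end{proof}

\subsection{Duality and Scaling}

For $q\in\Pi$ and $0\leq t\leq1$ define
$$H(q)=\sum_i\sum_{\nu\geq1}H_i(p_{i\nu}(q)),\qquad L(t)=\max_{q\in\Pi_t}H(q).$$
Both functions are concave. Given $q$, put $\nu_i(s)=\#\{\nu\geq1:p_{i\nu}(q)>s\}$. This function takes the value $\nu$ on an interval of length $q_{i\nu}$, and
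\begin{equation}\label{layer}
H(q)=\sum_i\int_0^1\nu_i(s)h_i(s)\,ds.
\end{equation}

\begin{prop}\label{dual}
Let $0<t<1$ and let $q$ maximize $H$ on $\Pi_t$. There is $z\in\R^\I$ with $z_v=L'(t)$ and $z_w=0$ such that, writing $z_0=\langle z,q\rangle$, the following hold.
\begin{enumerate}
\item $\langle z,q'\rangle\geq z_0$ for all $q'\in\Delta$.
\item If $s\in(0,1)$ differs from all $p_{i\nu}(q)$, then $\max_\nu\big(z_{i\nu}+\nu h_i(s)\big)$ is attained at $\nu_i(s)$.
\item For every $M>0$ there is $g_M\in GL_m(\C)$ with $|\det g_M|=e^{Mz_0}$ and $\|g_M\omega_\beta\|\leq Ce^{Mz_\beta}$ for all $\beta$.
\end{enumerate}
\end{prop}
\begin{proof}
Extend each $H_i$ to a finite concave function on $\R$. The point $q$ maximizes $H(q')-L'(t)q'_v$ on the polytope $\Delta$, subject to the linear constraints that define $\Pi$. The Lagrange conditions give supergradients $h_{i\nu}$ of $H_i$ at $p_{i\nu}(q)$ and multipliers $\mu_i$ such that 1) holds with
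$$z_{i\nu}=\mu_i-h_{i1}-\dots-h_{i\nu},\qquad z_v=L'(t),\qquad z_w=0.$$
The increment of $z_{i\nu}+\nu h_i(s)$ from $\nu-1$ to $\nu$ is $h_i(s)-h_{i\nu}$. It is non-negative if $s<p_{i\nu}(q)$ and non-positive if $s>p_{i\nu}(q)$. This proves 2).

For 3), put $y_\beta=e^{M(d_\beta z_0/m-z_\beta)}\omega_\beta$. A generator of degree $N$ satisfies $F(y)=e^{M(n_Fz_0-\langle z,N\rangle)}F(\omega)$, so $|F(y)|\leq|F(\omega)|$ by 1). Take $g$ from Lemma \ref{bounded} and set $g_M=e^{Mz_0/m}g$.
\end{proof}

\subsection{Reduction to the Determinant}

The function $L$ involves all the slices $\Pi_t$, whereas $\Lambda$ involves only $\Pi_1$. The next result is the reason why a single rate appears in Theorem \ref{geom}.

\begin{prop}\label{reduction}
$L(t)=\Lambda(t)$ for $0<t<1$. In particular, $\Lambda$ is concave.
\end{prop}
\begin{proof}
If $q\in\Pi_1$, then $tq+(1-t)q^0\in\Pi_t$. This gives $L(t)\geq\Lambda(t)$.

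For the converse, call \emph{frame} a pair $(R,\gamma)$, where $R$ is an upper unitriangular $m\times m$ matrix and $\gamma\in\R^m$. Write $\gamma(S)=\sum_{a\in S}\gamma_a$ and $e^\gamma=\diag(e^{\gamma_a})$. For $t<u\leq1$ define
\begin{gather*}
\zeta_\beta=\max\{\gamma(S):(R\omega_\beta)_S\neq0\},\qquad\psi_i(h)=\max_\nu(\zeta_{i\nu}+\nu h)-\gamma(S_i),\\
\D_u(R,\gamma)=\sum_i\int_0^u\psi_i(h_i(s))\,ds+t(\zeta_v-\gamma_1).
\end{gather*}
We omit the indices $\beta$ with $\omega_\beta=0$, for which $q_\beta=0$ throughout $\Delta$. As $\zeta_w=\gamma_1$, we have
\begin{equation}\label{D1}
\D_1=\sum_i\int_0^1\max_\nu\big(\zeta_{i\nu}+\nu h_i(s)\big)\,ds+t\zeta_v+(1-t)\zeta_w-\sum_a\gamma_a.
\end{equation}

\emph{Step 1: the minimum of $\D_1$ is attained and equals $L(t)$.} Evaluate the generators at $e^{M\gamma}R\omega$ and let $M\to\infty$. This shows that $\langle\zeta,q\rangle\geq\sum_a\gamma_a$ on $\Delta$. For $q\in\Pi_t$, choosing $\nu=\nu_i(s)$ in \eqref{D1} and using \eqref{layer} now gives $\D_1\geq H(q)$.

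Next take $q$ and $z$ from Proposition \ref{dual}. It suffices to find a frame with
\begin{equation}\label{frame}
\zeta_\beta\leq z_\beta\ \text{ for all }\beta,\qquad\sum_a\gamma_a=z_0,
\end{equation}
because then \eqref{D1} and part 2) give $\D_1\leq H(q)$. Write $g_M=O'_Me^{M\gamma^M}O_M$ with $O_M,O_M'$ unitary, and let $O_M\to O$ along a sequence $M\to\infty$. Then $\sum_a\gamma^M_a=z_0$, and $\gamma^M(S)\leq z_\beta+o(1)$ whenever $(O\omega_\beta)_S\neq0$. A finite system of linear inequalities which is solvable with arbitrarily small error is solvable. Hence there is $\gamma$ with $\sum_a\gamma_a=z_0$ such that $e^{-Mz_\beta}\|e^{M\gamma}O\omega_\beta\|$ stays bounded as $M\to\infty$.

Permuting the rows of $O$, we may assume $\gamma_1\leq\dots\leq\gamma_m$. Use the Bruhat decomposition $O=T\pi R$, with $T$ upper triangular, $\pi$ a permutation matrix and $R$ upper unitriangular. Since $e^{M\gamma}T^{-1}e^{-M\gamma}$ is bounded, we may replace $O$ by $\pi R$. Thus $R$ and a permutation of $\gamma$ satisfy \eqref{frame}.

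Applying Step 1 to the functions $s\mapsto h_i(us)$ at the point $t/u$, and multiplying by $u$, we also obtain
\begin{equation}\label{Du}
\min\D_u=\max_{q\in\Pi_{t/u}}\sum_{i}\sum_{\nu\geq1}H_i(up_{i\nu}(q)).
\end{equation}

\emph{Step 2: cuts.} Fix a frame and an index $i$. The rows $S_i$ of $RL_i(x)$ form a unitriangular matrix. Multiplying on the right by its inverse turns the columns into
$$\e_b+\sum_{a<b,\ a\notin S_i}\Gamma^0_{ab}(x)\e_a,\qquad b\in S_i,$$
with polynomial entries $\Gamma^0_{ab}$. Up to sign, the coordinates of $R\omega_i(x)$ are the minors of $\Gamma^0$. Introduce indeterminates $\tau_a$ and put $\Gamma_{ab}=\tau_a\Gamma^0_{ab}\tau_b^{-1}$. Give $x$ the value $e^h$ and $\tau_a$ the value $e^{\gamma_a}$, and let $|f|_h$ be the largest value of a monomial occurring in the polynomial $f$. This defines a non-archimedean absolute value on $\C(x,\tau_1,\dots,\tau_m)$, and
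$$e^{\psi_i(h)}=\max_{I,J}|\det\Gamma_{IJ}|_h,$$
the empty minor included. So $\psi_i$ is non-negative, and it is non-decreasing by its definition.

Call an entry \emph{large} at $h$ if $|\Gamma_{ab}|_h>1$. If $\psi_i(h)>0$, some entry is large. A large entry stays large when $h$ increases. A large entry $(a,b)$ is \emph{minimal} if no other large entry $(a',b')$ has $a\leq a'<b'\leq b$.

A \emph{cut at $j$} subtracts $\epsilon>0$ from $\gamma_1,\dots,\gamma_j$. It lowers $\log|\det\Gamma_{IJ}|_h$ by $\epsilon$ times
$$\operatorname{cr}_j(I,J)=\#\{a\in I:a\leq j\}-\#\{b\in J:b\leq j\}.$$
This integer is non-negative for every non-zero minor, since $\Gamma_{ab}=0$ unless $a<b$.

We claim that if $(a,b)$ is minimal at $h$ and $a\leq j<b$, then every minor of maximal absolute value has $\operatorname{cr}_j\geq1$. Suppose that $\det\Gamma_{IJ}$ is maximal and $\operatorname{cr}_j(I,J)=0$. Put $Z=\Gamma_{IJ}^{-1}$, $f=\Gamma_{aJ}$ and $f'=\Gamma_{Ib}$. Say that a matrix is \emph{bounded} if its entries have absolute value at most $1$. By Cramer's rule and maximality,
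$$Z,\qquad fZ,\qquad Zf',\qquad\Gamma_{ab}-fZf'$$
are bounded. Split $f=f_{\leq}+f_>$ and $f'=f'_{\leq}+f'_>$ according to whether the index is at most $j$. The vectors $f_\leq$ and $f'_>$ are bounded because $(a,b)$ is minimal. Moreover $\Gamma_{IJ}$ is block upper triangular with square diagonal blocks, so $f_>Zf'_\leq=0$. Therefore
$$fZf'=f_\leq(Zf')+(fZ)f'_>-f_\leq Zf'_>$$
is bounded. Then so is $\Gamma_{ab}$, a contradiction. This proves the claim.

\emph{Step 3: conclusion.} Let $(R,\gamma)$ minimize $\D_u$. Suppose that $\psi_i(h_i(s_0))>0$ for some $i$ and some $s_0\in(t,u)$. As $h$ increases from $h_i(s_0)$, the large entries run through a finite increasing sequence of non-empty sets. Choose a minimal entry in each set, with its interval $[a,b]$ contained in the preceding one. Choose $j$ with $a\leq j<b$ for the last of these entries.

By the claim, a cut at $j$ decreases $\psi_i(h_i(s))$ at initial rate at least $1$ for every $s\leq s_0$. It increases none of the functions $\psi_{i'}$, and it increases $\zeta_v-\gamma_1$ at rate at most $1$. By dominated convergence, the right derivative of $\D_u$ along the cut is at most $t-s_0<0$. This contradicts minimality.

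By monotonicity, $\psi_i(h_i(s))=0$ for all $i$ and all $s>t$. Hence $\D_1=\D_u$ at this frame, and $L(t)\leq\min\D_u$. Let $u\downarrow t$ in \eqref{Du} and take a limit point of maximizers, which lies in $\Pi_1$. We obtain $L(t)\leq\Lambda(t)$.
\end{proof}

\subsection{Sums of Randomly Rotated Subspaces}\label{subspaces}

For subspaces $V,W\subset\C^m$, let $\rk_\delta(W,V)$ be the number of singular values of $P_WP_V$ which are at least $\delta$.

\begin{prop}\label{span}
Given $m,k$ and $D>0$, there are $C_0=C_0(m,k)$ and $C_1=C_1(m,k,D)$ with the following property. Let $n\geq2$ and $K\geq1$ be integers, let $0<\delta\leq1/n$, and let $V_{ij}\subset\C^m$, $i\leq k$, $j\leq n$, be subspaces such that
\begin{equation}\label{hall}
\sum_{i,j}\rk_\delta(W,V_{ij})\geq n\dim W-K\qquad\text{for every subspace }W\subset\C^m.
\end{equation}
Let $u_{ij}$ be the columns of independent Haar unitaries $U_i$. Then, with probability at least $1-n^{-D}$, the matrix
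$$S(U)=\sum_{i,j}P_{V_{ij}}\otimes u_{ij}u_{ij}^*$$
has at most $C_0K$ eigenvalues smaller than $\delta^{C_1}$.
\end{prop}
\begin{proof}
We reweight the Haar measure by $\det(S+\epsilon)^{-1}$. Under the new law we can bound $S$ from below, and a perturbation of bounded rank restores the Haar measure.

\emph{Step 1: adding room.} Put $K'=K+(k+1)m^2+1$. We may assume $K'\leq n-m$, since otherwise the assertion is trivial for large $C_0$. Replace $V_{ij}$ by $0$ for $j>n-m$. Add one more family, with its own Haar unitary, whose first $K'$ subspaces are $\C^m$ and whose other subspaces are $0$. This changes $S$ by a matrix of rank $O(K)$. It therefore suffices to treat the new system, for which
\begin{equation}\label{room}
\sum_{i,j}\rk_\delta(W,V_{ij})\geq n\dim W+m^2+1\qquad\text{for all }W\neq0.
\end{equation}

\emph{Step 2: the planted model.} For $\epsilon>0$, let $\mathbb P^*$ be the probability measure on pairs $(\varphi,U)$, with $\varphi\in\C^m\otimes\C^n$, which is proportional to
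$$\exp\big(-\langle\varphi,(S(U)+\epsilon)\varphi\rangle\big)\,d\varphi\,dU.$$
View $\varphi$ as an $m\times n$ matrix, and let $Q=\varphi\varphi^*$ have eigenvalues $\lambda_1>\dots>\lambda_m>\lambda_{m+1}:=0$. Recall that the $m\times(n-m)$ corner of a Haar unitary is uniformly distributed on the unit ball of the operator norm \cite{Co}. Together with the usual Wishart change of variables, this shows that the law of $Q$ is proportional to
\begin{equation}\label{density}
e^{-\epsilon\Tr Q}\prod_iI_i(Q)\ \prod_a\lambda_a^{n-m}\prod_{a<b}(\lambda_a-\lambda_b)^2\,d\lambda\,dO.
\end{equation}
Here $dO$ is Haar measure for the eigenvectors, and
$$I_i(Q)=\int_{\|z\|\leq1}\exp\Big(-\sum_{j\leq n-m}|P_{V_{ij}}Q^{1/2}z_j|^2\Big)\,dz,$$
where $z$ is an $m\times(n-m)$ matrix with columns $z_j$.

Put $\theta=c(m)\delta^2$, with $c(m)$ small, and $\Theta=(\delta\theta)^{-2}$. For $1\leq d\leq m$ and $s\geq1$ let
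$$E_d(s)=\{Q:\lambda_d\geq s\Theta\max(\lambda_{d+1},1)\}.$$
For $Q\in E_d(1)$, let $W$ be the span of its first $d$ eigenvectors, and let $Q_s$ be obtained by multiplying $\lambda_1,\dots,\lambda_d$ by $s$. We will prove that
\begin{equation}\label{decay}
I_i(Q_s)\leq4s^{-\rho}I_i(Q),\qquad\rho=\sum_j\rho_j,\quad\rho_j=\rk_\delta(W,V_{ij}).
\end{equation}

\emph{Step 3: proof of \eqref{decay}.} The first $\rho_j$ singular values of $T_j=P_{V_{ij}}Q^{1/2}P_W$ are at least $\delta\lambda_d^{1/2}$. Let $A_j\subset W$ be spanned by corresponding right singular vectors, and put $R_j=T_jA_j$. Decompose
$$z_j=a_j+y_j+b_j,\qquad a_j\in A_j,\quad y_j\in W\ominus A_j,\quad b_j\in W^\perp.$$
With $G_j=(P_{V_{ij}}-P_{R_j})Q^{1/2}$ we have
$$|P_{V_{ij}}Q_s^{1/2}z_j|^2=|\xi_j|^2+|\sqrt s\,T_jy_j+G_jb_j|^2,\qquad\xi_j=\sqrt s\,T_ja_j+P_{R_j}Q^{1/2}b_j.$$
We integrate over $\xi=(\xi_j)\in\bigoplus R_j\cong\C^\rho$ instead of $a$. The Jacobian is $s^{-\rho}Z$, where $Z$ does not depend on $s$.

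Since $Q\in E_d(1)$, we have $|a_j|\leq\theta(|\xi_j|+|b_j|)$. Also $\|b\|\leq\min(\|z\|,\|y+b\|)$. Putting $\eta=\theta(|\xi|+\sqrt m)$, we deduce that
$$\|y+b\|\leq1-\eta\ \Longrightarrow\ \|z\|\leq1\ \Longrightarrow\ \|y+b\|\leq1+\eta.$$
Define
$$\Psi_s(r)=\int_{\|y+b\|\leq r}\exp\Big(-\sum_j|\sqrt s\,T_jy_j+G_jb_j|^2\Big)\,dy\,db.$$
By rescaling, $\Psi_s(r)\leq r^{2mn}\Psi_s(1)$ for $r\geq1$, and the reverse inequality holds for $0\leq r\leq1$. Thus, for a standard complex Gaussian vector $\xi$,
$$\mathbb E(1-\eta)_+^{2mn}\leq\frac{I_i(Q_s)}{\pi^\rho Zs^{-\rho}\Psi_s(1)}\leq\mathbb E(1+\eta)^{2mn}.$$
Since $\rho\leq mn$ and $\theta\leq c(m)n^{-2}$, both expectations lie in $[\frac12,2]$ if $c(m)$ is small enough.

It remains to see that $\Psi_s(1)\leq\Psi_1(1)$. For fixed $y$, the set of $b$ with $\|y+b\|\leq1$ is convex. It is also symmetric, because $y-b=(2P_W-1)(y+b)$. The integral over this set of $\exp(-\sum_j|uT_jy_j+G_jb_j|^2)$ is therefore an even function of $u\in\R$. It is log-concave, since marginals of log-concave functions are log-concave \cite{Pr}. Hence it is non-increasing for $u\geq0$, and \eqref{decay} follows.

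\emph{Step 4: a lower bound in the planted model.} The map $Q\mapsto Q_s$ is a bijection from $E_d(1)$ onto $E_d(s)$. It multiplies the measure $\prod\lambda_a^{n-m}\prod(\lambda_a-\lambda_b)^2d\lambda$ by at most
$$s^{d(n-m)}\,s^{d^2}\,(2s)^{2d(m-d)}\leq4^{m^2}s^{dn+m^2},$$
and it does not increase $e^{-\epsilon\Tr Q}$. By \eqref{room}, \eqref{density} and \eqref{decay}, we get $\mathbb P^*(E_d(s))\leq C_2/s$, where $C_2=C_2(m,k)$ does not depend on $\epsilon$.

Outside $\bigcup_dE_d(s)$ we have $|\varphi|^2=\Tr Q<m(s\Theta)^m$. Choose $s=3mC_2n^D$, and choose $\epsilon$ so that $1/(2\epsilon)=m(s\Theta)^m$. Then $\epsilon\geq\delta^{C_1}$ for a suitable $C_1$. Given $U$, the vector $\varphi$ is Gaussian with covariance $(S+\epsilon)^{-1}$. If $S$ has an eigenvalue at most $\epsilon$, then $|\varphi|^2\geq1/(2\epsilon)$ with conditional probability at least $e^{-1}$. Consequently
\begin{equation}\label{planted}
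\mathbb P^*\big(S(U)>\epsilon\big)\geq1-n^{-D}.
\end{equation}

\emph{Step 5: return to Haar measure.} Write $\varphi=\sum_a\e_a\otimes\varphi_a$, and let $F\subset\C^n$ be the span of the $\varphi_a$. Given $\varphi$, the $U_i$ are independent, and the density of $U_i$ depends only on the restriction $U_i^*|_F$. Take new independent Haar unitaries $Y_i$. Choose a unitary $O_i$, as a measurable function of $F$, $U_i^*|_F$ and $Y_i^*|_F$, such that $O_iU_i^*|_F=Y_i^*|_F$ and $O_i$ is the identity on $(U_i^*F+Y_i^*F)^\perp$. Put $U_i'=U_iO_i^*$.

Given $\varphi$, the restriction $U_i'^*|_F$ is a uniformly distributed isometry. The law of $U_i'$ is also invariant under left multiplication by the unitaries fixing $F$ pointwise. Hence the $U_i'$ are independent Haar unitaries. As $U_i'-U_i$ has rank at most $2m$, the difference $S(U')-S(U)$ has rank at most $4(k+1)m^2$. The proposition follows from \eqref{planted} and interlacing.
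\end{proof}

\subsection{General Polynomials}

\begin{proof}[Proof of Theorem \ref{main}]
Fix an integer $0<l_0<n$ and put $t=l_0/n$. Take $q$, $z$ and $g=g_1$ from Proposition \ref{dual}. By Proposition \ref{reduction}, $z_v=\Lambda'(t)$. The vectors $\hat\omega_\beta=e^{-z_\beta}g\omega_\beta$ have norm at most $C$.

Call a generator $F$ of degree $N$ \emph{tight} if $F(\omega)\neq0$ and $\langle z,N\rangle=n_Fz_0$. By Proposition \ref{dual}, $q$ is a convex combination of the points $N/n_F$ of tight generators. For these generators $|F(\hat\omega)|=|F(\omega)|\geq c$. It follows that $\|\hat\omega_\beta\|\geq c$ whenever $q_\beta>0$. In particular,
\begin{equation}\label{vw}
c\,e^{\Lambda'(t)}\leq|gv|\leq Ce^{\Lambda'(t)},\qquad c\leq|gw|\leq C.
\end{equation}
We will apply Proposition \ref{span} to the $k+1$ families
$$V_{ij}=\operatorname{range}gL_i(x_{ij})\quad(1\leq i\leq k),\qquad V_{0j}=\begin{cases}\C gv,&j\leq l_0,\\ \C gw,&j>l_0,\end{cases}$$
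using an auxiliary independent Haar unitary $U_0$.

\emph{Step 1: dimension inequalities for the coefficients.} Fix $W\subset\C^m$. In each exterior power, let $\pi_\rho$ be the orthogonal projection onto the part having $\rho$ factors in $W$ and the others in $W^\perp$. Polarize a tight generator $F$, and expand each of its arguments as $\hat\omega_\beta=\sum_\rho\pi_\rho\hat\omega_\beta$. Acting by a scalar on $W$ and by the identity on $W^\perp$, we see that a term vanishes unless its indices $\rho$ add up to $n_F\dim W$.

Some term has modulus at least $c$. All the arguments of that term then have norm at least a constant $c_0=c_0(P)>0$. Let $\rho_\beta$ be the largest $\rho$ with $\|\pi_\rho\hat\omega_\beta\|\geq c_0$, or $0$ if there is none. We have shown that $\sum_\beta N_\beta\rho_\beta\geq n_F\dim W$. Taking the convex combination,
\begin{equation}\label{coef}
\sum_\beta q_\beta\rho_\beta\geq\dim W.
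\end{equation}

\emph{Step 2: dimension inequalities for the subspaces.} Choose $s_j\in(\frac{j-1}n,\frac jn)$ different from all $p_{i\nu}(q)$. Fix $(i,\nu)$ with $\rho=\rho_{i\nu}\geq1$. At least $nq_{i\nu}-2$ indices $j$ have $\nu_i(s_j)=\nu$. For such an index write $x=x_{ij}$. Assumption 1) and part 2) of Proposition \ref{dual} give
\begin{equation}\label{upper}
\|g\omega_i(x)\|\leq C\delta^{-m}e^{z_{i\nu}}|x|^\nu.
\end{equation}

Pair $\pi_\rho g\omega_i(\cdot)$ with the unit vector in the direction of $\pi_\rho\hat\omega_{i\nu}$. This gives a scalar polynomial $f$ of degree at most $m$, independent of $j$, whose $\nu$-th coefficient satisfies $|f_\nu|\geq c_0e^{z_{i\nu}}$. By assumption 2), for all but $m\kappa$ indices $j$ we have $|x-\chi|>\delta|\chi|$ for every root $\chi$ of $f$. For these indices $|x-\chi|\geq\frac\delta3(|x|+|\chi|)$, and factoring $f$ gives $|f(x)|\geq(\delta/3)^m|f_\nu||x|^\nu$. Together with \eqref{upper}, this yields
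$$\|\pi_\rho g\omega_i(x)\|\geq c\,\delta^{2m}\|g\omega_i(x)\|.$$
On the other hand, expanding $g\omega_i(x)$ in a basis of $V_{ij}$ made of singular vectors of $P_WP_{V_{ij}}$ shows that
$$\|\pi_\rho g\omega_i(x)\|\leq2^m\sigma_\rho(P_WP_{V_{ij}})\|g\omega_i(x)\|.$$
So $\rk_{\delta'}(W,V_{ij})\geq\rho_{i\nu}$, where $\delta'=c\,\delta^{2m}$. Directly from the definition of $\rho_\beta$, we also have $\rk_{\delta'}(W,\C gv)\geq\rho_v$ and $\rk_{\delta'}(W,\C gw)\geq\rho_w$. Summing and using \eqref{coef},
$$\sum_{i=0}^k\sum_{j=1}^n\rk_{\delta'}(W,V_{ij})\geq n\dim W-C\kappa.$$
The constants do not depend on $W$, so \eqref{hall} holds.

\emph{Step 3: singular values.} Put $\mathbf V_i=\bigoplus_jV_{ij}\otimes u_{ij}$, and let $\Sigma:\bigoplus_{i=0}^k\mathbf V_i\to\C^m\otimes\C^n$ be the addition map. Both spaces have dimension $mn$, and $\Sigma\Sigma^*=S(U)$. By Proposition \ref{span}, with probability at least $1-n^{-D-1}$, the map $\Sigma$ is bounded below by $\delta^{C'}$ on a subspace of codimension at most $K_1\kappa$. Here $K_1=K_1(P)$ is an integer and $C'=C'(P,D)$.

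Let $E$ be the span of $u_{01},\dots,u_{0l_0}$. For $\xi\in\C^n$, let $\eta=P(X)\xi$ and $\zeta_1,\dots,\zeta_k$ solve \eqref{lin}. The vectors
$$gv\otimes P_E\xi+gw\otimes P_{E^\perp}\eta\in\mathbf V_0,\qquad(g\otimes1)L_i(X_i)\zeta_i\in\mathbf V_i$$
depend linearly on $\xi$, and their sum is $-gv\otimes P_{E^\perp}\xi-gw\otimes P_E\eta$. By \eqref{vw}, all $\xi$ in a subspace of codimension at most $K_1\kappa$ therefore satisfy
$$c\,\delta^{C'}\big(e^{\Lambda'(t)}|P_E\xi|+|P_{E^\perp}\eta|\big)\leq e^{\Lambda'(t)}|P_{E^\perp}\xi|+|P_E\eta|.$$

If we require $\xi\in E$, we get $|P(X)\xi|\geq c\,\delta^{C'}e^{\Lambda'(t)}|\xi|$ on a subspace of dimension at least $l_0-K_1\kappa$. If instead we require $P_E\eta=0$, we get $|P(X)\xi|\leq C\delta^{-C'}e^{\Lambda'(t)}|\xi|$ on a subspace of codimension at most $l_0+K_1\kappa$. The min-max principle and a union bound over $l_0$ prove the theorem, with $K_0=K_1+1$. The constant factors are absorbed into the power of $\delta$, since $\delta\leq\frac12$.
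\end{proof}

\section{Applications to Random Matrices}

For exponential and stretched exponential spectra, the maximum in \eqref{Lambda} is homogeneous in $t$.

\begin{teo}\label{stretched}
Let $P\in\C\langle x_1,\dots,x_k\rangle$ be non-zero, let $0<\alpha\leq1$ and let $a_1,\dots,a_k\geq0$. Let $X_1,\dots,X_k$ be independent. If $a_i>0$, let $X_i$ be a Haar unitary conjugate of $\diag(e^{-a_ij^\alpha})_{j\leq n}$, and if $a_i=0$, let $X_i$ be a GUE matrix. Put
$$\vartheta=\min_{p\in\Newt(P)}\sum_ia_i\sum_{\nu\geq1}p_{i\nu}^{1+\alpha}.$$
There is $K=K(P)$, and for every $D>0$ there is $C$ independent of $n\geq2$, such that with probability at least $1-n^{-D}$,
$$\big|\log\sigma_l(P(X))+\vartheta l^\alpha\big|\leq C\log n\qquad\text{for all }1\leq l<n-K.$$
\end{teo}
\begin{proof}
A GUE matrix $B$ is a Haar conjugate of its eigenvalues. Their one-point function is at most $n^{3/2}$, because the Hermite functions are bounded by $1$. Their two-point function is at most the product of the one-point functions, and $\mathbb E\Tr B^2=n$. So for $M$ large, outside an event of probability $n^{-D}/2$, all the GUE eigenvalues have moduli in $[n^{-M},n^M]$, and those of each matrix are at least $n^{-M}$ apart.

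Condition on these eigenvalues. Theorem \ref{main} applies with $\kappa=1$, $h_i(s)=-a_i(ns)^\alpha$, and $\delta$ a sufficiently large negative power of $n$. Formula \eqref{Lambda} gives
$$\Lambda(t)=-\frac{\vartheta n^\alpha t^{1+\alpha}}{1+\alpha},\qquad\Lambda'(t)=-\vartheta(nt)^\alpha.$$
Now use $|(l\pm K)^\alpha-l^\alpha|\leq K$. For $l\leq K$ the upper bound follows from $\|P(X)\|\leq n^{C}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{geom}]
Conjugating all the matrices by one Haar unitary does not change the singular values. So Theorem \ref{stretched} applies with $\alpha=1$ and rate $\log(1/r)$ for the variable $x$. It gives the estimate with
\begin{equation}\label{theta}
\vartheta(P)=\min_{p\in\Newt(P)}\sum_{\nu\geq1}p_{x,\nu}^2.
\end{equation}
Choose a face of $\Newt(P)$ which contains a minimizer in its relative interior. The minimizers in that face are cut out by linear equations with rational coefficients. One of them is therefore rational, and so is $\vartheta(P)$.
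\end{proof}

Only the exponents of the eigenvalues $x_1,\dots,x_n$ of the variable $x$ enter \eqref{theta}. To find them, we may take $x$ diagonal and the other variables arbitrary matrices. In particular, replacing $y$ by $1+y$ or by $y^2$ does not change $\vartheta(P)$. For a monomial $\prod x_j^{\nu_j}$ of shape $(p_\nu)$ we have
$$\sum_\nu p_\nu^2=\frac1{n^2}\min_{\pi}\sum_j(2\pi(j)-1)\nu_j,$$
where $\pi$ runs over permutations. This quantity is thus superadditive under products of monomials.

\begin{ejem}
Let $P=xy\pm yx$, with entries $y_{ij}(x_i\pm x_j)$. Each monomial of $\det P$ has degree $n$ and exponents at most $2$, so $p_1+p_2=1$. For $n=2$ the monomial $x_1^2$ occurs, with shape $(\frac12,\frac12)$. Hence $\vartheta(P)=\frac12$. Up to polynomial factors, the doubling in \eqref{anti} continues through the spectrum, and only the larger half of the eigenvalues of $A$ is seen.

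Passing to $x(xy+yx)x$ multiplies the determinant by $\prod x_j^2$. The shapes become $(1,1,p_1,p_2)$, so $\vartheta(x^2yx+xyx^2)=\frac52$.
\end{ejem}

\begin{ejem}
The last example of \cite{AC} is $A+BABAB$, where $A$ has eigenvalues $2^{-j}$ and $B$ is the square of a GUE matrix. Expand the determinant of $x+yxyxy$ as the determinant of a sum, and apply the Cauchy--Binet formula. Each monomial is a product of three squarefree monomials, of degrees $sn$, $(1-s)n$ and $(1-s)n$ for some $s$. Therefore
$$\sum_\nu p_\nu^2\geq s^2+2(1-s)^2\geq\tfrac23.$$
For $n=3$ the monomial $x_1^3x_2$ has coefficient $y_{31}y_{11}y_{13}$ and shape $(\frac23,\frac13,\frac13)$, so $\vartheta=\frac23$. With high probability, the $l$-th largest eigenvalue of $A+BABAB$ is $2^{-2l/3}n^{O(1)}$ for all $l<n-K$.
\end{ejem}

\begin{ejem}
Every positive rational number is an exponent. For $P=\sum_{j=1}^by_jx^ay_j$, each monomial has degree $an$ and exponents at most $ab$. The Cauchy--Schwarz inequality gives $\sum p_\nu^2\geq a/b$. For $n=b$ the monomial $x_1^{ab}$ occurs, as one sees by taking $x$ of rank one. Hence $\vartheta(P)=a/b$.
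\end{ejem}

\begin{ejem}
Take a finite acyclic directed graph in which every edge lies on a path from a given source to a given sink. Attach a variable $x_i$ to each edge $i$, and let $P$ be the sum of the products along all such paths. Each eigenvalue enters $P$ linearly, through a matrix of rank at most one, so all exponents are $0$ or $1$. Given non-zero scalars at the vertices, multiply each $x_i$ by the scalar at its head divided by the one at its tail. This multiplies $P$ by the corresponding ratio for the sink and the source, so $(p_{i1})$ is a unit flow. Every path is a shape for $n=1$. Thus $\Newt(P)$ is the polytope of non-negative unit flows.

For $\alpha=1$, Theorem \ref{stretched} gives $\vartheta=\min\sum_ia_ip_{i1}^2$. If the $a_i$ are positive and the edges are oriented along the electric current, Thomson's principle identifies $\vartheta$ with the effective resistance of the network with resistances $a_i$.

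For general spectra and two edges in series, $\Lambda'=h_1+h_2$ almost everywhere. For two edges in parallel, $\Lambda'$ lists the larger half of the union of the two logarithmic spectra. This is the free max-convolution of Ben Arous and Voiculescu \cite{BV}.
\end{ejem}

\begin{ejem}\label{sharp}
Neither error in Theorem \ref{main} can be removed. If $X_1,X_2$ are independent rotations of $A=\diag(r,\dots,r^n)$, then
$$\mathbb E\,\sigma_1(X_1X_2)^2\leq\mathbb E\Tr(X_1^2X_2^2)=O(1/n),$$
while $\exp\Lambda'(l/n)=r^{2l}$ for $h_1(s)=h_2(s)=ns\log r$. So a power of $n$ is needed. The polynomial $x-r$ has $\vartheta=0$ but $\sigma_n(A-r)=0$, so the shift of the index is needed too. Some assumption against clustering is also necessary. The singular values of $X-1$ can all be arbitrarily small when $X$ is unitary, although the moduli of the eigenvalues of $X$ are fixed.
\end{ejem}

\end{document}
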